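# A Gap Theorem for the HyperLTL Alternation Depth of Monotone Detectability Notions in Discrete-Event Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**—In this paper, we determine how many quantifier alternations are needed to express detectability of partially-observed discrete-event systems in the HyperLTL framework of Zhao, Yin and Li, where one formula serves all systems and all observation alphabets. We treat every notion given by a nontrivial monotone $\omega$-regular condition on the instants at which the state is known. The condition is imposed on all observations (strong notions) or on some observation (weak notions). Over the modified Kripke structure of the framework, every strong notion has alternation depth zero or two, never one, and it is decidable which. Every weak notion has depth exactly one. In particular, strong periodic detectability, which is verifiable in polynomial time, needs more alternations than the PSPACE-complete weak detectability. Over the unmodified structure, polynomial-time strong notions have arbitrarily large finite depth. We also show that the formulae proposed in arXiv:2205.01392 for strong and weak detectability are incorrect, prove that they cannot be repaired with the same prefix over the same structure, and give correct ones.

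**Index Terms**—Discrete-Event Systems, Detectability, HyperLTL, Quantifier Alternation, Lower Bounds.

## I. Introduction

### A. Motivation

Observational properties describe what can be inferred about a discrete-event system (DES) from its outputs. Zhao, Yin and Li [1] proposed to verify them all by HyperLTL model checking. They turn a system $G$ into a Kripke structure $K_G$, or into a modified structure $\tilde K_G$ in which traces may pause, and write one formula per property.

Each quantifier alternation can cost a model checker an exponential [2], [3]. It therefore matters how far the formulae can be simplified. In [1], the polynomial-time properties receive no alternation and the PSPACE-complete ones receive one. The authors suggest on this basis that properties of larger alternation depth are harder to verify. To test this, one needs lower bounds that hold for every formula defining a given property.

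### B. Related Works

Strong and weak detectability and their periodic versions are due to Shu, Lin and Ying [4]. The two strong notions are verified in polynomial time by the detector of Shu and Lin [5] and are NL-complete [7]. The two weak notions are PSPACE-complete [6], [7].

The alternation hierarchy of HyperLTL is strict [8], [9]. Fortin, Kuijer, Totzke and Zimmermann [9] prove this by embedding the first-order hierarchy on words, an idea we reuse in Theorem 9. They also show that membership in a level is undecidable for general sentences. Bozzelli, Maubert and Pinchinat [10] show that some epistemic properties lie outside HyperCTL\*. These results concern general trace sets or Kripke structures and do not determine the depth of any notion of detectability.

Our main lower bound is a copying argument of the kind used to separate first-order prefix classes [11]. Our upper bounds use pauses partly to imitate the propositional quantifiers of [8].

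### C. Our Results and Contributions

We study the notions defined by a nontrivial $\omega$-regular condition that is *monotone*: knowing the state at more instants never causes a violation. As in [1], one formula must work for all systems and alphabets.

- Over $\tilde K_G$, every strong notion has depth zero or two, according to whether a parameter $c(L)$ of the condition is finite. This is decidable. In the first case, the least number of quantifiers lies between $c(L)$ and $5c(L)+5$ (Theorem 4).
- Over $\tilde K_G$, every weak notion has depth exactly one (Theorem 5).
- Over $K_G$, Theorems 4 and 5 of [1] fail on a two-state system, and no formulae with their prefixes can replace them (Theorems 6 and 7).
- Over $K_G$, strong notions have arbitrarily large finite depth, although all of them are verifiable in polynomial time (Theorem 9).

For the classical notions, we obtain the following exact depths.

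| Detectability | Verification | Over $K_G$ | Over $\tilde K_G$ |
|---|---|---|---|
| strong | NL-complete | 1 | 0 |
| weak | PSPACE-complete | 1 | 1 |
| weak periodic | PSPACE-complete | not determined | 1 |
| strong periodic | NL-complete | 2 | 2 |

The lower bounds of Theorems 1 and 5, and the results derived from them, use unboundedly many observation symbols. Those of Proposition 2 and Theorems 6, 8 and 9 use only two. All references to [1] are to its arXiv version.

### D. Organization

Section II recalls the framework, and Section III introduces monotone notions. Sections IV and V treat strong and weak notions over $\tilde K_G$. Section VI turns to $K_G$, and Section VII concludes.

## II. Preliminaries

### A. System Model

A system is a finite automaton $G=(X,E,\delta,X_0)$ with $X_0\neq\emptyset$ and a mask $M:E\to\mathcal O\cup\{\epsilon\}$. As in [1], it is live and has no unobservable cycle. Write $x\xrightarrow{\alpha}x'$ if a string with observation $\alpha$ leads from $x$ to $x'$. The *current-state estimate* is
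$$\hat X(\alpha)=\{x: x_0\xrightarrow{\alpha}x\text{ for some }x_0\in X_0\}.$$

A *run* is a sequence $x_0\xrightarrow{o_1}x_1\xrightarrow{o_2}\cdots$ with $x_0\in\hat X(\epsilon)$ and $o_t\in\mathcal O$. Every finite run extends to an infinite one. By König's lemma, an infinite word is the observation of a run if and only if all its prefixes have nonempty estimates.

We describe examples as edge-labeled graphs without dead ends. Such a graph becomes a system when each edge is given its own event.

### B. Kripke Structures

The structure $K_G$ of [1] has one trace $\{x_0\}\{x_1,o_1\}\{x_2,o_2\}\cdots$ for each infinite run. The structure $\tilde K_G$ adds to each state $(x,o)$ a copy labeled $\{x,\tau\}$, with transitions in both directions. We call a visit to the copy and back a *pause*. It takes two positions and does not change the displayed state $x$.

A position of a trace is a *tick* if it is position $0$, or if neither it nor its predecessor carries $\tau$. Ticks are numbered from $0$, and tick $t$ displays step $t$ of an underlying run. Thus a trace of $\tilde K_G$ is a run with arbitrary pauses inserted. The run is finite if the trace eventually pauses forever.

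### C. HyperLTL

A *sentence* consists of a prefix of trace quantifiers and an LTL *body* over the atoms
$$o^\pi=o^\rho,\qquad x^\pi=x^\rho,\qquad \tau^\pi,\qquad X_0^\pi .$$
These express equal observations, equal states, being at a copy, and being in $X_0$. Predicates for fault and secret states may be added, as they are empty in all our examples. Every formula of [1] then has this form.

A $\Sigma_k$ sentence has $k$ alternating, possibly empty, quantifier blocks starting with $\exists$. The class $\Pi_k$ is dual.

**Definition 1 (Alternation Depth).** A sentence $\phi$ *defines* a property over $\tilde K_G$ if, for all systems $G$, the property holds exactly when $\tilde K_G\models\phi$. The *depth* of the property is the least number of alternations in such a sentence. The same terms apply to $K_G$.

The *type* of a tuple of traces is the $\omega$-word of truth values of the atoms. We use three facts.

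- **F1.** The truth of a body depends only on the type. Every condition on types expressible in first-order logic with $<$ is expressed by a body, by Kamp's theorem [12], [13]. We therefore describe bodies by first-order conditions on positions.
- **F2.** A definition over $K_G$ gives one over $\tilde K_G$ with the same prefix: restrict every variable to traces without $\tau$.
- **F3.** A true $\Sigma_2$ sentence stays true when traces other than its existential witnesses are removed.

## III. Monotone Notions of Detectability

The *pattern* of an infinite observation $o_1o_2\cdots$ is the word $w_1w_2\cdots\in\{0,1\}^\omega$ with $w_t=1$ if and only if $|\hat X(o_1\cdots o_t)|\ge2$. The pattern of a trace with infinitely many ticks is that of its observation. We compare binary words letter by letter.

**Definition 2 (Monotone Notions).** A *specification* is an $\omega$-regular set $L$ with $\emptyset\ne L\subsetneq\{0,1\}^\omega$ such that $w'\le w\in L$ implies $w'\in L$. A system is *strongly $L$-detectable* if all its patterns belong to $L$. It is *weakly $L$-detectable* if some pattern does.

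Note that $0^\omega\in L$ and $1^\omega\notin L$. Weak detectability is the weak notion for "finitely many 1s". The two periodic notions correspond to
$$L_{\rm per}=\{w: w\text{ has infinitely many 0s}\}.$$
The definitions in [4] also bound the distance between the 0s, but this makes no difference. A block of more than $2^{|X|}$ ones repeats an estimate and can be pumped to $1^\omega$. An observation with infinitely many singleton estimates repeats one and can be made periodic.

Classical *strong detectability* asks for one $n$ such that $|\hat X(\alpha)|=1$ for all finite observations with $|\alpha|\ge n$. Since $n$ is common to all observations, we treat this notion separately in Section VI.

The detector of [5] applies to every strong notion.

**Proposition 1.** For each specification $L$, strong $L$-detectability is decidable in polynomial time.

*Proof.* Form a graph on the subsets of $X$ of size one or two. The subsets of $\hat X(\epsilon)$ are initial, and $D\xrightarrow{o}D'$ if each state of $D'$ has an $o$-predecessor in $D$. The *size word* of an initial path $D_0D_1\cdots$ has a 1 at $t\ge1$ when $|D_t|=2$.

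Each $D_t$ is contained in the corresponding estimate, so every size word lies below a pattern. Conversely, fix an infinite observation and a time $n$. Starting at $n$ and working backwards, we can choose a path whose $D_t$ is a subset of the $t$-th estimate of the largest permitted size. By König's lemma, every pattern is a size word.

Hence the property fails exactly when some size word is outside $L$. This is a Büchi emptiness test. ∎

The following parameter will determine the depth.

**Definition 3 (Critical Lassos).** A *lasso* is a pair $(u,v)\in\{0,1\}^*\times\{0,1\}^+$, and its *weight* is the number of 1s in $uv$. It is *bad* if $uv^\omega\notin L$. It is *critical* if it is bad and changing any single 1 of $u$ or $v$ to 0 gives a lasso that is not bad. Let $c(L)\in\{1,2,\dots,\infty\}$ be the supremum of the weights of critical lassos.

Every bad lasso can be made critical by changing some 1s to 0s. We realize lassos by systems in which each 1 requires a separate trace.

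**Definition 4 (Combs).** Let $N=|uv|$. The *comb* $C(u,v)$ has a single initial state $r$ and a *spine*
$$r\xrightarrow{a}s_1\xrightarrow{a}\cdots\xrightarrow{a}s_N\xrightarrow{a}s_{|u|+1}.$$
For each $i$ with $(uv)_i=1$, it has a *tooth* $y_i$, a state with the same incoming edges as $s_i$. It also has a state $z$ with edges $y_i\xrightarrow{b}z$ and $z\xrightarrow{b}z$.

The observation $a^\omega$ has pattern $w=uv^\omega$. Every other infinite observation has the form $a^tb^\omega$, with pattern $w_1\cdots w_t0^\omega\le w$. So the comb is strongly $L$-detectable if and only if $(u,v)$ is not bad. Every trace visits at most one tooth.

## IV. Strong Notions in HyperLTL

### A. The Lower Bound

> **Theorem 1 (Lower Bound for Strong Notions).** Let $L$ be a specification. If a sentence with prefix $\exists^k\forall^l\exists^m$ defines strong $L$-detectability over $\tilde K_G$, then $l\ge c(L)$.

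Intuitively, $l$ traces overlook some tooth of a large critical comb. They could therefore equally well lie in a harmless comb that lacks this tooth.

*Proof.* Let $\psi$ be the body, and suppose that a critical lasso has weight greater than $l$. Its comb $C$ is not strongly $L$-detectable, but $C-y$ is, for every tooth $y$.

The *bouquet* of a family of disjoint combs is obtained by identifying their initial states into one state $r$, and relabeling the edges from $r$ into the $j$-th comb by a fresh symbol $a_j$. Its patterns are exactly those of its members. Each of its traces enters at most one member.

Let $H_0$ be the bouquet of $k+l+1$ copies of $C-y$ for every tooth $y$. Let $H_1$ have the same members and, in addition, a copy $C_*$ of $C$. Then $H_0$ is strongly $L$-detectable and $H_1$ is not. Let $\bar\pi$ be witnesses for the first block in $H_0$. We show that they are also witnesses in $H_1$, which is a contradiction.

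Let $\bar\rho$ be any $l$ traces of $H_1$. They all avoid some tooth $y$ of $C_*$. Some copy $D$ of $C-y$ is entered by none of $\bar\pi,\bar\rho$. Let $\theta$ exchange the corresponding states of $C_*-y$ and $D$, exchange their two fresh symbols, and fix everything else. This renaming is an involution, preserves types, and fixes $\bar\pi$.

The traces $\theta\bar\rho$ belong to $H_0$. Hence there are traces $\bar\sigma$ of $H_0$ with $\psi(\bar\pi,\theta\bar\rho,\bar\sigma)$. The traces $\theta\bar\sigma$ belong to $H_1$, because $\theta$ embeds $D$ in $C_*$. Applying $\theta$ gives $\psi(\bar\pi,\bar\rho,\theta\bar\sigma)$, as required. ∎

### B. Two Alternations Suffice

We use pauses in three ways, each expressible by a first-order condition on types.

1. *Annotation.* Identify a finite alphabet $\Gamma$ with $\{0,\dots,|\Gamma|-1\}$. A trace is *annotated* if each tick is followed by fewer than $|\Gamma|$ pauses and then another tick. The number of pauses is the letter at that tick. Any infinite run can carry any annotation.
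2. *Following.* A trace $\rho$ *follows $\pi$ up to position $n$* if $\tau^\rho\leftrightarrow\tau^\pi$ and $o^\rho=o^\pi$ hold at all positions up to and including $n$. Suppose that $n$ is a tick at which $\pi$ has observed $\alpha$. Then the traces following $\pi$ up to $n$ display exactly the finite runs with observation $\alpha$.
3. *Stopping.* A trace $\rho$ *stops at $n$* if it follows $\pi$ up to $n$ and $n$ is its last tick. It displays the same state from then on, and this can be any state of $\hat X(\alpha)$.

> **Theorem 2 (HyperLTL for Strong Notions).** For every specification $L$, strong $L$-detectability is defined over $\tilde K_G$ by a sentence with prefix $\forall\exists\forall$.

*Proof.* We define the negation by $\exists\pi.\forall\rho.\exists\sigma.\,\psi$. Fix a Büchi automaton for the complement of $L$. The body $\psi$ states the following.

- The annotation of $\pi$ at ticks $1,2,\dots$ lists the transitions of an accepting computation on some word $w$.
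- If $\rho$ stops at tick $t\ge1$ of $\pi$ and $w_t=1$, then $\sigma$ follows $\pi$ up to this tick and $x^\sigma\ne x^\pi$ holds there.

Each $\rho$ stops at no more than one tick, and at each tick some $\rho$ stops. The sentence therefore says that some pattern lies above a word $w\notin L$. By monotonicity, this means that some pattern is outside $L$. ∎

### C. The Alternation-Free Case

> **Theorem 3 (Alternation-Free Definitions).** If $c=c(L)$ is finite, then strong $L$-detectability is defined over $\tilde K_G$ by a sentence with prefix $\forall^{5c+5}$.

A violation may involve infinitely many ambiguous instants. We exhibit those of a single period, and use stopped traces to certify that the period can be repeated.

*Proof.* By [14], for every $\omega$-regular $B$ the language $\{u\#v:uv^\omega\in B\}$ is effectively regular. Let $\mathcal A$ be a finite automaton accepting $u\#v$ exactly for the bad lassos.

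We define the negation by existentially quantifying a *pool* of $5c+5$ traces, one of which is an annotated trace $\pi$. The body asserts that there are ticks $n_1<n_2$ of $\pi$ satisfying (i)–(iii) below. Let $\alpha$ and $\alpha\beta$ be the observations of $\pi$ at these ticks.

Call a trace $\rho$ *anchored* if the pool contains traces $\eta,\eta'$ that stop at $n_1$, and traces $\sigma,\sigma'$ that follow $\pi$ up to $n_2$, such that
$$x^\sigma=x^{\sigma'}=x^\eta\ \text{ and }\ x^\rho=x^{\eta'}\quad\text{at }n_1,$$
$$x^\sigma=x^\eta\ \text{ and }\ x^{\sigma'}=x^{\eta'}\quad\text{at }n_2.$$
Let $p$ be the state held by $\eta$, and $q$ the state of $\rho$ at $n_1$. These four traces certify precisely that
$$p,q\in\hat X(\alpha),\qquad p\xrightarrow{\beta}p,\qquad p\xrightarrow{\beta}q.\tag{1}$$

The conditions are:

- (i) The annotation of $\pi$ assigns bits to the ticks in $(0,n_1]$ and $(n_1,n_2]$, forming words $u$ and $v$. It also records an accepting computation of $\mathcal A$ on $u\#v$.
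- (ii) The trace $\pi$ is anchored.
- (iii) For each tick $n\in(0,n_2]$ with bit 1, some $\rho$ in the pool follows $\pi$ up to $n$ and has $x^\rho\ne x^\pi$ at $n$. If $n>n_1$, this $\rho$ is also anchored.

A choice from the pool is a finite disjunction, so the conditions are first-order.

*The sentence implies a violation.* By (ii), $\alpha\beta^\omega$ is an observation of $G$. By (1), the state of every anchored trace at $n_1$ belongs to $\hat X(\alpha\beta^j)$ for all $j\ge0$. If $v_i=1$, then (ii) and (iii) give two such states from which the first $i$ letters of $\beta$ lead to distinct states. So the pattern of $\alpha\beta^\omega$ has a 1 at $|\alpha|+j|\beta|+i$ for every $j\geq0$. By (iii), it also has a 1 wherever $u$ does. It thus lies above $uv^\omega\notin L$ and is outside $L$.

*A violation implies the sentence.* Estimates are computed by a finite automaton, so the observations with pattern outside $L$ form an $\omega$-regular set. This set is nonempty and hence contains some $\alpha_0\beta_0^\omega$.

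Let $\beta$ be a positive power of $\beta_0$ for which the relation $\xrightarrow{\beta}$ is idempotent, and put $\alpha=\alpha_0\beta$. Then $Y:=\hat X(\alpha)=\hat X(\alpha\beta)$. Every $q\in Y$ ends a chain of $|X|$ steps $\xrightarrow{\beta}$ inside $Y$. Some state $p$ repeats on this chain, and idempotence gives (1).

The pattern of $\alpha\beta^\omega$ is $u_0v_0^\omega$ with $|u_0|=|\alpha|$ and $|v_0|=|\beta|$. Lower $(u_0,v_0)$ to a critical lasso $(u,v)$, which has at most $c$ ones. Let $\pi$ be a run with observation $\alpha\beta^\omega$, annotated as in (i).

At each 1 of $uv$, the estimate contains a state different from that of $\pi$, and this supplies a trace $\rho$ for (iii). By (1), four further traces anchor $\pi$, and four anchor each $\rho$ that needs it. This uses at most $5(c+1)$ traces. ∎

### D. The Gap Theorem

> **Theorem 4 (Depth Zero or Two).** Let $L$ be a specification, and consider strong $L$-detectability over $\tilde K_G$.
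>
> 1. If $c(L)<\infty$, its depth is zero. The least number of quantifiers in an alternation-free definition lies between $c(L)$ and $5c(L)+5$.
> 2. If $c(L)=\infty$, its depth is two. It has a $\forall\exists\forall$ definition and no $\Sigma_3$ definition.
>
> Given a Büchi automaton for $L$, it is decidable which case holds.

*Proof.* Both items follow from Theorems 1–3, since every sentence with at most one alternation is in $\Sigma_3$.

The words $u\#v$ of bad lassos form an effectively regular language. The critical ones remain after removing every word obtained from a bad one by changing one 0 to 1. So they too form an effectively regular language. Their weight is unbounded exactly when a trim automaton for this language has a cycle containing the letter 1. ∎

**Example 1.** For $L_{\rm per}$, the lasso $(\epsilon,1^N)$ is critical for every $N\geq1$. Hence strong periodic detectability has depth two.

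Now fix $h\ge1$, and let $L_h$ require that $1^h$ occur only finitely often. A bad lasso stays bad if we keep only the 1s of $v$ used by one occurrence of $1^h$ in $v^\omega$. Also, $(\epsilon,1^h0)$ is critical. Thus $c(L_h)=h$, and eventual detection once in every $h$ steps has an alternation-free definition, whose least number of quantifiers is $\Theta(h)$.

A lower bound survives even if the formula is tailored to the state set and the alphabet is binary.

**Proposition 2.** Let $c(L)=\infty$, $|X|=n$ and $\mathcal O=\{a,b\}$. Suppose that a $\forall^l\exists^m$ HyperLTL formula, with an arbitrary body over the propositions $X\cup\mathcal O\cup\{\tau\}$, defines strong $L$-detectability over $\tilde K_G$ for all systems on $X$ and $\mathcal O$. Then $l=\Omega(n)$, with a constant depending only on $L$.

*Proof.* Pumping the cycle in the proof of Theorem 4 gives a critical comb with at most $n$ states and $\Omega(n)$ teeth. Pad it with unreachable states. The negated formula holds there, with $l$ witnesses. If they all avoid some tooth, delete the edges entering it. The system becomes strongly $L$-detectable, yet the negated formula stays true by F3. So $l$ is at least the number of teeth. ∎

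## V. Weak Notions in HyperLTL

The weak notions all have the depth that the strong notions skip.

> **Theorem 5 (HyperLTL for Weak Notions).** For every specification $L$, weak $L$-detectability is defined over $\tilde K_G$ by an $\exists\forall$ sentence and by no $\Pi_2$ sentence. Its depth is therefore one.

*Proof.* Use $\exists\pi.\forall\rho.\,\psi$, where $\psi$ states the following.

- The annotation of $\pi$ is an accepting computation of a Büchi automaton for $L$ on some word $w$.
- Whenever $w_t=0$ and $\rho$ follows $\pi$ up to tick $t$, we have $x^\rho=x^\pi$ there.

This says that some pattern lies below a word of $L$, and hence belongs to $L$.

Now suppose that an $\exists^k\forall^l$ sentence defines the negation. Take the system with initial state $r$ and, for $1\le j\le k+1$, the edges
$$r\xrightarrow{a_j}p_j\xrightarrow{a}p_j,\qquad r\xrightarrow{a_j}q_j\xrightarrow{a}q_j .$$
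Its only pattern is $1^\omega$, so the sentence holds. The witnesses avoid some $q_j$, and by F3 the sentence still holds after $q_j$ is deleted. But then $a_ja^\omega$ has pattern $0^\omega\in L$, a contradiction. ∎

## VI. Detectability over the Unmodified Kripke Structure

### A. Strong and Weak Detectability

Theorems 4 and 5 of [1] assert that strong and weak detectability are defined over $K_G$ by $\forall\pi.\forall\rho.\,\psi_0$ and $\exists\pi.\forall\rho.\,\psi_0$, respectively, where
$$\psi_0=\square(o^\pi=o^\rho)\to\lozenge\square(x^\pi=x^\rho).$$

**Example 2.** Take the initial state $x$ and the edges $x\xrightarrow{a}x$, $x\xrightarrow{a}y$ and $y\xrightarrow{b}x$. An infinite run is at $y$ exactly when its next observation is $b$. The observation thus determines the run, and both sentences hold.

However, every infinite observation contains infinitely many $a$'s, and the estimate after each of them is $\{x,y\}$. So the system is neither strongly nor weakly detectable. The proofs in [1] assume that infinitely many ambiguous instants are witnessed by a single second trace.

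To show that no other body works, we describe what a body can see in a comb. A trace without pauses is determined by its *exit time*: the time at which it visits a tooth, or $\infty$. The finite exit times of $C(u,v)$ are the positions of the 1s in $uv^\omega$.

The *$D$-profile* of a tuple records which exit times are infinite. For the finite ones together with $0$, it also records their order and their differences truncated at $D$.

**Lemma 1.** For each body there is a $D$ such that its truth on pause-free traces of a comb depends only on their $D$-profile, and not on the comb.

*Proof.* At time $t\geq1$, a trace with exit time $e$ is on the spine, on a tooth, or at $z$, according as $t<e$, $t=e$ or $t>e$. Two traces have equal states exactly when the same case applies to both. They have equal observations exactly when both or neither are at $z$.

So the type consists of constant stretches, separated by position $0$ and the exit times. An LTL formula with at most $d$ nested next operators does not distinguish finite lengths greater than $d$ of a constant stretch [15]. Take $D=d+2$. ∎

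For the upper bounds, define for traces of $K_G$
$$A(\pi,\rho)=\{t\ge1:\ \rho\text{ follows }\pi\text{ up to }t,\text{ and }x^\rho\neq x^\pi\text{ at }t\}.$$
The 1s in the pattern of $\pi$ are exactly the elements of $\bigcup_\rho A(\pi,\rho)$.

> **Theorem 6 (HyperLTL for Strong Detectability).** Over $K_G$, strong detectability has an $\exists\exists\forall\forall$ definition, but no $\Pi_2$ definition, even for $|\mathcal O|=2$. Over $\tilde K_G$, it has a $\forall\forall$ definition.

*Proof.* Strong detectability means that the union of all sets $A(\pi,\rho)$ is finite. This is expressed by $\exists\pi.\exists\rho.\forall\sigma.\forall\sigma'$ with the body: $A(\pi,\rho)$ is finite, and every element of $A(\sigma,\sigma')$ is at most some element of $A(\pi,\rho)$.

Suppose that a $\Sigma_2$ sentence defines the negation over $K_G$. It holds in $C(\epsilon,1)$. Let $N$ bound the finite exit times of its witnesses. The comb $C(1^N,0)$ has fewer exit times but retains those of the witnesses, so by Lemma 1 the sentence holds there too. That comb is strongly detectable, a contradiction.

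Over $\tilde K_G$, we define the negation by $\exists\pi.\exists\rho$. The body requires that $\pi$ have no pauses and that one of the following hold.

- (a) The trace $\rho$ follows $\pi$ forever, and $x^\rho\ne x^\pi$ infinitely often.
- (b) There are $n_1<n_2<n_3$ such that the two states agree at $n_1$ and $n_2$ and differ at $n_3$. Moreover, $\rho$ has no tick in $(n_1,n_2]$, and every position in $(n_2,n_3]$ is a tick of $\rho$ with $o^\rho=o^\pi$.

In case (b), a reachable state lies on a cycle, and one observation leads from it to two distinct states. Both cases therefore give arbitrarily long ambiguous observations.

Conversely, if strong detectability fails, two runs with a common observation of length greater than $|X|^2$ end in distinct states. Some pair $(x,x')$ occurs at two times $i<j$. If $x\ne x'$, repeating this segment forever gives (a). If $x=x'$, let $\pi$ be the first run with the segment traversed twice. Let $\rho$ be the second run with the segment replaced by $j-i$ pauses. Extending both gives (b). ∎

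> **Theorem 7 (HyperLTL for Weak Detectability).** Over $K_G$, weak detectability has an $\exists\exists\forall$ definition, but no definition with at most two quantifiers.

*Proof.* Use $\exists\pi.\exists\rho.\forall\sigma$ with the body: $A(\pi,\rho)$ is finite, and every element of $A(\pi,\sigma)$ is at most some element of $A(\pi,\rho)$.

By Theorem 5 and F2, only the prefix $\exists\forall$ remains to be excluded. Suppose that such a definition exists, and take $N\ge D$, with $D$ from Lemma 1. Let $C^+(u,v)$ be the comb with $z$ duplicated, including its incoming edges and its loop. Every observation $a^tb^\omega$ is then eventually always ambiguous. The system $C^+(1^N,0)$ is weakly detectable through $a^\omega$, so it has a witness $\pi$.

Suppose that $\pi$ stays on the spine. Then the types of the pairs $(\pi,\rho)$ are those of the ordinary comb. Exit times above $N$ give the same profile as $N$. Hence the spine is also a witness in $C^+(\epsilon,1)$, which is not weakly detectable.

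Suppose instead that $\pi$ visits a tooth. Add a state $s'$ with $s_N\xrightarrow{a}s'\xrightarrow{a}s'$. The system is no longer weakly detectable. Its only new trace forms the same type with $\pi$ as the spine does, so $\pi$ is still a witness. Both cases are contradictory. ∎

### B. Strong Periodic Detectability

Without pauses, a second trace can still mark either end of a block of 1s.

**Lemma 2.** Let $\pi$ be a trace of $K_G$ with pattern $w$, and let $w_t=1$.

1. If $t=1$ or $w_{t-1}=0$, then $t=\min A(\pi,\rho)$ for some $\rho$.
2. If $w_{t+1}=0$, then $t=\max A(\pi,\rho)$ for some $\rho$.

*Proof.* Take $\rho$ with $t\in A(\pi,\rho)$. In item 1 with $t>1$, the two traces share their state at $t-1$, so we can replace the beginning of $\rho$ by that of $\pi$. In item 2, we are done if their observations differ at $t+1$. Otherwise they share their state there, and we replace the rest of $\rho$ by that of $\pi$. ∎

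> **Theorem 8 (HyperLTL for Strong Periodic Detectability).** Over $K_G$, strong periodic detectability has a $\forall\forall\exists\forall$ definition, but no $\Sigma_3$ definition, even for $|\mathcal O|=2$.

*Proof.* Define the negation by $\exists\pi.\exists\rho.\forall\sigma.\exists\sigma'$ with the body: $A(\pi,\rho)\neq\emptyset$, and if $A(\pi,\sigma)$ has a maximum $t\ge\min A(\pi,\rho)$, then $t+1\in A(\pi,\sigma')$.

If a pattern ends in $1^\omega$, item 1 of Lemma 2 provides a $\rho$ marking the start of its final block, and the sentence holds. If the sentence holds, item 2 shows that the pattern of $\pi$ has no 0 after $\min A(\pi,\rho)$.

Now suppose that $\exists^k\forall^l\exists^m\psi$, with $l\geq1$, defines the property. Take $D$ from Lemma 1, and put $W=(m+1)D$ and $P=lW$. The sentence holds in $C=C(\epsilon,1^P0)$. Choose $T=j(P+1)$ above the finite exit times of its witnesses. The comb $C'=C((1^P0)^j,1)$ violates the property and has the same exit times as $C$ up to $T$. We show that the witnesses also work in $C'$.

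Take $l$ traces of $C'$. List $T$ and their finite exit times above $T$ in increasing order, and shorten every gap longer than $W$ to $W$. The new exit times lie in $(T,T+P]$, so they occur in $C$. The sentence supplies $m$ further traces of $C$ that make $\psi$ true.

Their exit times cut each shortened gap into at most $m+1$ parts, one of which has length at least $D$. Lengthen that part until the original gap is restored. This recovers the $l$ given traces, preserves the $D$-profile, and moves only times above $T$. All such times are exit times of $C'$. So $C'$ satisfies the sentence, a contradiction. ∎

### C. Strong Notions of Unbounded Depth

Consider first-order logic on words, with order, successor, letter predicates, the first position and, for finite words, the last position. Over a two-letter alphabet, no single class $\Sigma_k$ defines all first-order languages of finite words. This is the infinity of the dot-depth hierarchy [16], [17].

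For $d\in\{2,3\}^\omega$, obtain $\mathrm{code}(d)$ by replacing each 2 by $10$ and each 3 by $100$. For a first-order language $R\subseteq\{2,3\}^+$, put $R'=R\,3\,2^\omega$ and
$$L_R=\{w:\ w\text{ has no factor }11\text{, and }w\notin\mathrm{code}(R')\}.$$
Every word strictly above a code contains $11$. Hence $L_R$ is a specification.

> **Theorem 9 (Unbounded Depth).** Let $k\ge3$. Strong $L_R$-detectability has a $\Pi_k$ definition over $K_G$ if and only if $R$ is $\Sigma_k$-definable. Consequently, polynomial-time strong notions have arbitrarily large finite depth over $K_G$, even for $|\mathcal O|=2$.

*Proof.* First, $R$ is $\Sigma_k$-definable if and only if $R'$ is. In one direction, guess the last 3 and relativize to the positions before it. In the other, a winning strategy for Duplicator in the Ehrenfeucht–Fraïssé game for $\Sigma_k$ survives appending $3\,2^\omega$ to both words, since she can copy the moves made in the suffix.

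($\Leftarrow$) The existence of a pattern containing $11$ is a $\Sigma_1$ property. It thus suffices to express in $\Sigma_k$, on systems without such patterns, that some trace $\pi$ has its pattern in $\mathrm{code}(R')$.

Say that $\rho$ *points at* $\min A(\pi,\rho)$, if this set is nonempty. By Lemma 2, the positions pointed at are exactly the 1s of the pattern. The pattern is a code if and only if position 1 is pointed at and, whenever $t$ is pointed at, so is $t+2$ or $t+3$. This is a $\Pi_2$ condition.

If the pattern is $\mathrm{code}(d)$, then its 1s correspond to the positions of $d$. In a $\Sigma_k$ definition of $R'$, replace position variables by pointing traces. Equality, order, first position and successor (distance 2 or 3) are conditions on types.

The letter corresponding to $t$ is $j\in\{2,3\}$ if and only if some trace points at $t+j$, and also if and only if none points at $t+5-j$. Each letter test can thus be written with either quantifier and absorbed into the last block. Adding the code condition and the outer $\exists\pi$ leaves the sentence in $\Sigma_k$.

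($\Rightarrow$) Let a $\Sigma_k$ sentence define the negation of the property. For ultimately periodic $d$, take a comb with $uv^\omega=\mathrm{code}(d)$. It satisfies the sentence exactly when $d\in R'$, and its finite exit times correspond to the positions of $d$.

Replace each trace quantifier by a position quantifier together with a separate case for exit time $\infty$. By Lemma 1, the body becomes a Boolean combination of order tests and tests that an exit time, or a difference of two, equals a given number below $D$. Each test of the latter kind inspects boundedly many consecutive letters of $d$. It can therefore be written existentially or universally and absorbed into the last block.

We obtain a $\Sigma_k$ sentence that agrees with $R'$ on ultimately periodic words. Two $\omega$-regular languages with the same ultimately periodic words are equal, so this sentence defines $R'$.

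The last assertion follows from [16], [17] and Proposition 1, since combs use two symbols. ∎

## VII. Concluding Discussions

We have determined the alternation depth over $\tilde K_G$ of every monotone $\omega$-regular notion of detectability, for formulae that serve all systems and alphabets. The strong notions are all verifiable in polynomial time and have depth zero or two. The weak notions include PSPACE-complete ones and have depth one. So alternation depth does not order these properties by verification complexity. It also depends on the encoding: the pauses that [1] introduced for opacity reduce the unbounded depths of Theorem 9 to at most two.

For verification, this means that no rewriting over either structure removes the two alternations from strong periodic detectability, although the detector decides it in polynomial time. Our lower bounds do not apply to other Kripke encodings.

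Three questions remain open. For a fixed observation alphabet and $c(L)=\infty$, Proposition 2 excludes $\Pi_2$ definitions over $\tilde K_G$ once $|\mathcal O|\ge2$, but we have not excluded $\Sigma_2$ definitions. We have not classified non-monotone conditions. Finally, we have not determined the depth of weak periodic detectability over $K_G$.
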